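# Limits of Recursive Bounds on Probabilities of Causation with Nonbinary Treatment and Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the recursive method of Li and Pearl for bounding nonbinary probabilities of causation can be improved. We allow any intermediate events, any depth, and any valid rule that bounds the probability of an event using at most $r$ earlier such bounds. Our main theorem applies to all data in which every $P(y_x)-P(x,y)$ is at least some $p>0$. Up to an error $\varepsilon$, the method detects an event only through conjunctions of $t$ hypothetical terms, where $t$ depends only on $r$, $p$, and $\varepsilon$. Hence, for fixed $r$ and $p$, its interval for the probability that at least half of $m$ treatments would succeed tends to $[0,1]$ as $m$ grows. The tight upper bound is at most twice the mean success rate. For $r=2$, which includes the Li–Pearl bounds, we determine the best obtainable bound exactly for all events and all data.

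## Introduction

Decisions in medicine and marketing often depend on how one individual would respond to several treatments. Probabilities of causation describe such responses, and experimental and observational data usually determine them only up to an interval. Deriving that interval step by step is attractive, because each step involves only a few quantities and can be checked by hand.

Suppose that a hospital has tested a large panel of drugs, each of which cures 1% of patients. A researcher asks how many patients would be cured by at least half of the drugs. Counting cures shows that the answer is at most 2%. We will show that, for a large enough panel, no step-by-step derivation with a fixed number of premises per step can bring the upper bound below 99%.

Tian and Pearl (2000) obtained tight bounds for binary treatment and effect by linear programming. Li and Pearl (2022) treated the nonbinary case with a recursion on the number of hypothetical terms, and they invited improvements. Shu, Wang, and Li (2025) gave narrower closed-form bounds for the same conjunctive queries, and Shu and Li (2026) proved them tight. For instrumental variable models, Boushehrian et al. (2026) proved lower bounds on the number of terms in tight formulas. In probabilistic logic, Frisch and Haddawy (1994) studied the propagation of intervals by inference rules. The closest result to ours is that of Lukasiewicz (1999), who showed that rule systems with a limited number of premises are incomplete for knowledge bases over conjunctive events.

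These studies do not determine what the recursive method can achieve on causal data. An incompleteness example may choose a knowledge base to defeat the rules. Here the data have a prescribed form, and they are exact, so a recursion can subtract them as well as add them. Our main result, Theorem 9, limits every recursion with boundedly many premises, for every event and every data set satisfying a positivity condition. Theorems 4 to 6 give the exact reach of the two-premise reasoning that Li and Pearl used.

## Preliminaries

Let the treatment $X$ have values $x_1,\dots,x_m$ and the effect $Y$ have values $y_1,\dots,y_n$, where $m,n\ge2$. We abbreviate the counterfactual $Y_{x_j}$ as $Y_j$. A *unit* is a value of $(X,Y_1,\dots,Y_m)$, and its observed effect is $Y=Y_j$ when $X=x_j$. An *event* is any subset of the set $\Omega$ of units. A condition $Y_j=y_i$ is a *hypothetical term*.

The *data events* are $\{Y_j=y_i\}$ and $\{X=x_j,Y=y_i\}$. Their probabilities are the experimental and observational data. A distribution on $\Omega$ with these probabilities is *compatible*, and we assume that one exists.

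**Definition 1 (Tight bounds).** $L(E)$ and $U(E)$ are the minimum and maximum of $P(E)$ over compatible distributions.

**Definition 2 ($r$-recursion).** Let $r\ge2$. An $r$-recursion is a finite list of inequalities $P(A)\le b$, called *lines*, each of one of two kinds.

1. A *data line*: $A$ is a data event or its complement, and $b$ is its probability.
2. A *step*: the inequality holds for every distribution on $\Omega$ that satisfies certain earlier lines, at most $r$ in number, called its *premises*.

We write $U_r(E)$ for the infimum of the upper bounds on $P(E)$ that $r$-recursions produce, and $L_r(E)=1-U_r(\Omega\setminus E)$.

Lower bounds are thus upper bounds on complements. A step may use a nonlinear formula, and the whole list may depend on the data. The eight theorems of Li and Pearl are 2-recursions. Their proofs chain together inclusions, the Fréchet inequalities for two events, and sums or differences of bounds for disjoint or nested events.

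**Definition 3 (Blocks and positivity).** The *blocks* are the events

$$O_{ji}=\{X=x_j,\ Y_j=y_i\},\qquad H_{ji}=\{X\ne x_j,\ Y_j=y_i\}.$$

The data are *$p$-positive* if $P(H_{ji})=P({y_i}_{x_j})-P(x_j,y_i)\ge p$ for all $i$ and $j$. This implies $n\le1/p$.

Li and Pearl's general form of the probability of necessity and sufficiency is the probability of

$$E_k=\{Y_1=y_{i_1},\dots,Y_k=y_{i_k}\},\qquad 2\le k\le m.$$

For $j\le k$, put $c_j=P(O_{ji_j})$, $d_j=P(H_{ji_j})$, and $f_j=P(X\ne x_j,Y_j\ne y_{i_j})$. For $j>k$, put $c_j=P(x_j)$. After relabeling, Theorem 7 of Shu and Li (2026) states that

$$L(E_k)=\max\Big\{0,\ \sum_{j\le k}(c_j+d_j)-k+1,\ \max_{l\le k}\Big(c_l-\sum_{j\le k,\,j\ne l}f_j\Big)\Big\},\tag{1}$$

$$U(E_k)=\min\Big\{\sum_{j\le m}c_j,\ \min_{j\le k}(c_j+d_j),\ \min_{I\subseteq\{1,\dots,k\},\,|I|\ge2}\frac{\sum_{j\in I}d_j}{|I|-1}\Big\}.\tag{2}$$

We present our results in order of the number of premises. All proofs are in the appendix.

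## Recursions with Two Premises

With two premises, the best possible recursion amounts to a single union bound.

**Theorem 4.** For all data and every event $E$, $U_2(E)$ is the minimum of $\sum_{B\in\mathcal B}P(B)$ over families $\mathcal B$ of blocks whose union contains $E$.

This is a vertex cover problem in an $m$-partite hypergraph. Lovász (1975) proved that such covers are within a factor $m/2$ of fractional covers, and Aharoni, Holzman, and Krivelevich (1996) proved that factor optimal. The next theorem transfers the factor to causal data and shows that it is approached with a vacuous recursive bound.

**Theorem 5.** For all data and every event $E$,

$$U_2(E)\le\frac m2\,U(E),\qquad U_2(E)-U(E)\le1-\frac2m.$$

For all $m,n\ge2$, there are data and an event with $U_2(E)=1$ and $U(E)\le\frac2m\cdot\frac n{n-1}$. Hence neither constant can be improved uniformly in $n$.

In particular, two premises give tight bounds on all events, for all $n$ and all data, exactly when the treatment is binary. For Li and Pearl's query, the loss is smaller.

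**Theorem 6.** For all data, $L_2(E_k)=L(E_k)$, and $U_2(E_k)$ is given by Equation (2) with $I$ restricted to pairs. Consequently,

$$U_2(E_k)\le\Big(2-\frac2k\Big)U(E_k).$$

Equality holds when $m=k$, $n=2$, every $c_j=1/k$, and every $d_j=d$ with $0<d\le1/k$.

## Recursions with Multiple Premises

Stronger rules remove part of this loss. For example, $r$ premises yield every term of Equation (2) with $|I|\le r$. However, no fixed number of premises reaches the tight bound for all $k$.

**Theorem 7.** Let $k\ge3$, and take the data in the last sentence of Theorem 6. Every recursion that attains $U(E_k)$ has a step with at least $k/2$ premises.

For general events, the limitation is much stronger. To state it, we approximate an event by conjunctions of the kind that Li and Pearl bounded.

**Definition 8 (Inner and outer parts).** A *$t$-conjunction* is an event that specifies $X$, $Y$, and at most $t$ hypothetical terms. The inner part $\mathrm{in}_t(E)$ is the union of the $t$-conjunctions contained in $E$. The outer part is $\mathrm{out}_t(E)=\Omega\setminus\mathrm{in}_t(\Omega\setminus E)$.

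Thus, a unit lies in $\mathrm{out}_t(E)$ if its observed values, together with any $t$ of its counterfactuals, leave $E$ logically possible.

**Theorem 9.** For every $r\ge2$ and $p>0$, there is a constant $C=C(r,p)$ with the following property. Let $0<\varepsilon<1$ and $t\ge(C/\varepsilon)^{4r^2n^2}$. Then, for every $m$, all $p$-positive data, and every event $E$,

$$U_r(E)\ge(1-\varepsilon)\,U(\mathrm{out}_t(E)),\qquad L_r(E)\le L(\mathrm{in}_t(E))+\varepsilon.$$

Note that the threshold for $t$ does not depend on the number of treatments, the event, or the length of the recursion. If no $t$-conjunction decides $E$, then every $r$-recursion leaves an interval containing $[\varepsilon,1-\varepsilon]$, however informative the data are.

**Theorem 10.** Fix $r$ and $p$. Let $E$ be the event that $Y_j=y_1$ for at least half of the $m$ treatments. Uniformly over all $p$-positive data,

$$L_r(E)\le O\big(m^{-1/(4r^2n^2)}\big),\qquad U_r(E)\ge1-O\big(m^{-1/(4r^2n^2)}\big),$$

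whereas $U(E)\le\frac2m\sum_jP({y_1}_{x_j})$.

## Examples

### Interchangeable Therapies

A clinic offers three therapies and claims that most patients would be cured by any one of them. Its data are as follows.

| Cured / total | Therapy 1 | Therapy 2 | Therapy 3 |
|---|---|---|---|
| Experimental study | 200 / 300 | 200 / 300 | 200 / 300 |
| Observational study of 900 patients | 300 / 300 | 300 / 300 | 300 / 300 |

The claim concerns the event $E_3$ that all three therapies would cure. Here $c_j=d_j=1/3$, so Equation (2) and Theorem 6 give

$$U(E_3)=1/2,\qquad U_2(E_3)=2/3.$$

The data refute the claim, but no 2-recursion does. Li and Pearl's upper bound is $2/3$ on these data, so it is already the best of its kind.

### A Panel of Drugs

We return to the opening scenario. Each of $m$ drugs cures 1% of patients in the experiment. In the observational study, the drugs are chosen equally often and have the same 1% cure rate. These data are $0.005$-positive. Let $E$ be the event that at least half of the drugs would cure.

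The tight upper bound is at most $0.02$ for every $m$. Theorem 4 gives $U_2(E)=1$ for $m\ge200$ (see the appendix). Theorem 10 gives $U_r(E)\to1$ for every fixed $r$.

## Discussion

Three points about the scope of the theorems deserve comment.

First, the intermediate statements in Definition 2 are bounds on probabilities of events. This includes conditioning on observed events, which only divides by a known number. It does not include bounds on weighted sums of probabilities, or on probabilities conditioned on unidentified counterfactual events. The theorems show that a generally tight method needs richer statements or steps of growing size, as in linear programming.

Second, the positivity condition cannot be dropped from Theorem 9. If each treatment cures with probability $1/(2m)$, a union bound gives $1/2$ for the event that some treatment cures. Yet the outer part of that event is $\Omega$ whenever $t<m-1$. We have not optimized the threshold for $t$, so the separation in Theorem 10 is asymptotic.

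Third, the large losses occur for unions of response types. For the single conjunction $E_k$, two premises give the tight lower bound and are within a factor of two of the tight upper bound. We leave open whether, for positive data, every recursive bound already follows up to $\varepsilon$ from the observational study and a bounded number of experimental arms.

## Conclusion

We determined exactly what two-premise recursions can prove about probabilities of causation. We also showed that, on positive data, any fixed number of premises confines a recursion to what short conjunctions reveal, up to a small error. With many treatments, such a recursion can therefore be nearly vacuous where the tight bounds are narrow.

## Appendix

### Proof of Theorems

We first put recursions in a linear form, which all later proofs assume.

**Lemma 11.** The bounds in an $r$-recursion can be lowered, keeping its events and premises, so that all are at most 1 and every step satisfies

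$$1_A\le\lambda_0+\sum_i\lambda_i1_{A_i},\qquad b=\lambda_0+\sum_i\lambda_ib_i,\tag{3}$$

with $\lambda_i\ge0$ for $i\ge1$. Define the *certificate* of a line by $\varphi=1_A$ for a data line and $\varphi=\lambda_0+\sum_i\lambda_i\varphi_i$ for a step. Then $\varphi\ge1_A$, the mean of $\varphi$ is $b$ under every compatible distribution, and

$$\varphi=\sum_{j,i}a_{ji}1_{O_{ji}}+\sum_{j,i}u_{ji}1_{H_{ji}},\qquad a_{ji},u_{ji}\ge0.\tag{4}$$

If $r=2$, these coefficients can be taken to be integers.

*Proof.* Process the steps in order, replacing each $b$ by the maximum of $P(A)$ subject to its premises. A compatible distribution satisfies every line, so this linear program is feasible. Duality gives Equation (3). For $r=2$, the dual constraint rows have the form $(1,\ast,\ast)$ with entries in $\{0,1\}$. Such a matrix is totally unimodular, so there is an integral optimum.

The inequality $\varphi\ge1_A$ and the value of the mean follow by induction. Every certificate is a linear combination of block indicators. Using

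$$\sum_i1_{H_{ji}}=\sum_{l\ne j}\sum_i1_{O_{li}},$$

we can arrange that $\min_iu_{ji}=0$ for each $j$, preserving integrality. At a unit of $O_{ji}$ whose other counterfactuals attain these minima, $\varphi$ equals $a_{ji}$. Hence $a_{ji}\ge0$. ∎

**Proof of Theorem 4.** The bound on each block follows from at most two data lines, and a union bound is a chain of two-premise steps. So every cover is derivable. Conversely, take an integral certificate (4) for $E$. The blocks with positive coefficients cover $E$, and their probabilities sum to at most $b$. ∎

**Proof of Theorem 5.** Apply Lemma 11 to a single step whose premises are all the data lines. This gives a certificate $\varphi=\sum_jg_j$ with mean $U(E)$, where $g_j\ge0$ collects the terms of Equation (4) with index $j$. The blocks with index $j$ partition $\Omega$, and $g_j$ is constant on each of them.

We use Lovász's rounding. Let $V$ be uniform on $[0,1]$, and let $V'=V+\frac12 \bmod 1$. The pair $(V,1-V)$ and the triple $(V,V',\frac32-V-V')$ have uniform coordinates and constant sums. Combining and rescaling them gives $\theta_1,\dots,\theta_m$, each uniform on $[0,2/m]$, with sum 1.

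The blocks with index $j$ on which $g_j\ge\theta_j$, taken over all $j$, cover $E$. Their expected total probability is at most $\frac m2U(E)$. This proves the first inequality. The second follows because $U_2(E)\le1$.

For the example, label the outcomes $0,\dots,N$, where $N=n-1$. Generate the data with $X$ independent of the counterfactuals, and let each $Y_j$ take each positive value with probability $2/(mN)$. Let $E=\{\sum_jY_j\ge mN/2\}$. Markov's inequality gives $U(E)\le\frac2m\cdot\frac{N+1}N$.

Within a stratum $X=x_l$, a cover by blocks has the form $\bigcup_j\{Y_j\in S_j\}$. By independence, its total cost is the weighted average over strata of $\sum_jP(Y_j\in S_j)$. If some $S_j$ contains every value, this sum is at least 1. Otherwise, let $h_j$ be the largest value outside $S_j$. The unit with outcomes $(h_j)$ is uncovered, so $\sum_jh_j<mN/2$. The sum is then at least $\frac2{mN}\sum_j(N-h_j)>1$. Thus $U_2(E)=1$. ∎

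**Proof of Theorem 6.** The second term of Equation (1) is an iterated Fréchet inequality. The third follows by a union bound on the complement of $E_k$, since

$$E_k\supseteq O_{li_l}\setminus\bigcup_{j\le k,\,j\ne l}\{X\ne x_j,\ Y_j\ne y_{i_j}\}.$$

Hence $L_2(E_k)=L(E_k)$.

Now take a cheapest cover of $E_k$. If it contains all of $H_{h1},\dots,H_{hn}$ for some $h>k$, replace them by the blocks $O_{li}$ with $l\ne h$, which have the same union and cost. After this, the part of $E_k$ in a stratum $X=x_l$ is covered in one of two ways: by some $H_{ji_j}$ with $j\le k$ and $j\ne l$, or by observed blocks of that stratum at cost $c_l$.

The cheapest covers using no block $H_{ji_j}$, exactly one, or at least two therefore cost $\sum_jc_j$, $\min_j(c_j+d_j)$, and $\min_{j\ne l}(d_j+d_l)$, respectively. This is the stated formula.

The two smallest $d_j$ in $I$ sum to at most $\frac2{|I|}\sum_{j\in I}d_j$, which gives the ratio. For the specified data, $U_2(E_k)=2d$ and $U(E_k)=kd/(k-1)$. ∎

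**Proof of Theorem 7.** Call the outcomes in $E_k$ successes. Within the stratum $X=x_l$, let $z_l$ be the unit for which all treatments succeed, and let $o_l$ be the unit for which only $x_l$ succeeds. Give $z_l$ mass $d/(k-1)$ and $o_l$ mass $1/k-d/(k-1)>0$. This distribution is compatible and attains $U(E_k)$.

Call a line *exact* if $\varphi=1_A$ at all these units. A line attaining $U(E_k)$ is exact. By Equation (3), so is every premise with a positive multiplier in an exact line.

Let $v_j$ be the change in $\varphi$ when $Y_j$ switches to success at a unit with $X\ne x_j$, and let $\sigma=\sum_jv_j$. For an exact line,

$$\sigma-v_l=\varphi(z_l)-\varphi(o_l)\in\{-1,0,1\}\quad\text{for all }l.\tag{5}$$

So either every $v_l$ is an integer or none is.

In the integer case, at most two entries are nonzero. Indeed, summing Equation (5) gives $|\sigma|\le k/(k-1)<2$. If $\sigma=\pm1$, no entry has the opposite sign, so exactly one is nonzero. If $\sigma=0$, all entries lie in $\{-1,0,1\}$. Two entries equal to $-1$ would make $\varphi$ negative in a third stratum $l$, because $\varphi(o_l)\le1$. Hence there is at most one entry of each sign.

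The line for $E_k$ has every $v_l=1/(k-1)$. Consider the first exact line with nonintegral $v$. It is a step, all its $k$ entries are nonzero, and each premise contributes to at most two of them. It therefore has at least $k/2$ premises. ∎

Theorem 9 requires two more lemmas. The first supplies a measure that respects a few set-function constraints at once. It is related to the prices in the partitioning hierarchy of Bangachev and Weinberg (2023). We will apply it to a cover number, a choice of subadditive function also used by Bhawalkar and Roughgarden (2011).

**Lemma 12.** Let $q\ge2$ and $\alpha=1/(2q^2)$. Let $\tau$ be monotone and subadditive on the subsets of a finite set $G$, with $\tau(\emptyset)=0$. For any $G_1,\dots,G_q\subseteq G$, there is a nonnegative measure $\eta$ on $G$ such that

$$\eta(G)=\tau(G)^\alpha,\qquad\eta(G_i)\le\tau(G_i)^\alpha\quad\text{for all }i.$$

*Proof.* We may assume $\tau(G)>0$. Put $s_i=\tau(G_i)/\tau(G)$. Draw $\rho\in(0,1]$ with $\Pr(\rho\le s)=s^\alpha$, and independently draw a uniform index $i^*$. Let $I$ consist of the indices with $s_i<\min(\rho,1/q)$, together with $i^*$ if $s_{i^*}+q\rho\le1$. In either case, $\sum_{i\in I}s_i<1$. By subadditivity, we can choose a point of $G$ outside $\bigcup_{i\in I}G_i$.

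Let $\eta$ be $\tau(G)^\alpha$ times the law of this point. It remains to show $\Pr(i\notin I)\le s_i^\alpha$. This is immediate if $s_i<1/q$. Otherwise, since $q^\alpha\le2$,

$$\Pr(i\in I)\ge\frac1q\Big(\frac{1-s_i}q\Big)^\alpha\ge\frac{1-s_i}{2q}=\alpha q(1-s_i)\ge\alpha\ln\frac1{s_i}\ge1-s_i^\alpha.\qquad∎$$

Let $Q=\{0,\dots,n-1\}^M$, and let $\mathbb E$ denote the uniform mean on $Q$. A function is *additive* if it is a sum of functions of single coordinates. A nonnegative additive function satisfies

$$\max\varphi\le n\,\mathbb E\varphi,\tag{6}$$

as one sees by writing it as its minimum plus nonnegative functions of single coordinates. The next lemma is a one-sided variant of the theorem of Friedgut, Kalai, and Naor (2002), and it uses the standard squaring argument for that theorem.

**Lemma 13.** There is a constant $C_0=C_0(n)$ such that the following holds. If $\varphi\ge1_A$ is additive on $Q$ and $e=\mathbb E(\varphi-1_A)$, then there are a coordinate $j$ and a set $S$ of values with

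$$A\cap\{w:w_j\in S\}=\emptyset,\qquad\mathbb E\varphi\ge1-\frac{|S|}n-C_0e.$$

*Proof.* We will choose $C_0\ge1$. If $e\ge1/C_0$, take $S=\emptyset$. So assume $e<1/C_0$. Implicit constants below depend only on $n$.

Equation (6) gives $\varphi\le2n$. Hence $|\varphi^2-\varphi|\le2n(\varphi-1_A)$, and $\mathbb E(\varphi^2-\varphi)^2=O(e)$.

Write $\varphi=\mathbb E\varphi+\sum_j\xi_j(w_j)$, where $\xi_j$ has mean zero and variance $v_j$. Order the coordinates so that $v_1$ is largest, and put $v=\sum_{j\ge2}v_j$. The function $\varphi^2-\varphi$ is an additive function plus $2\sum_{i<j}\xi_i\xi_j$, and these two parts are orthogonal. Therefore,

$$v^2\le\sum_iv_i\sum_{j\ne i}v_j=O(e).$$

Let $\xi=\sum_{j\ge2}\xi_j$. Since $\xi_j^2\le nv_j$ pointwise, we have $\mathbb E\xi^4\le(3+n)v^2$. Thus $|\xi|>1/8$ with probability $O(e)$.

Let $g(w_1)\in\{0,1\}$ be nearest to $\mathbb E\varphi+\xi_1(w_1)$. Wherever $|\xi|\le1/8$ and $1_A\ne g$, we have $\varphi-1_A\ge3/8$. It follows that $1_A\ne g$ with probability $O(e)$, so $\mathbb E|\varphi-g|\le C_1e$ for some $C_1=C_1(n)\ge1$.

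Take $j=1$, $S=g^{-1}(0)$, and $C_0=n^2C_1$. The bound on $\mathbb E\varphi$ follows. On a slice $w_1=y$ with $y\in S$, the mean of $\varphi$ is at most $nC_1e$. By Equation (6), its maximum there is at most $n^2C_1e<1$. So the slice misses $A$. ∎

**Proof of Theorem 9.** The second inequality follows from the first by taking complements. For the first, consider a recursion ending in $P(E)\le b$ with certificate $\varphi_E$. We show that

$$\varphi_E(z)\ge1-\varepsilon\quad\text{for every }z\in\mathrm{out}_t(E).\tag{7}$$

Since $\varphi_E\ge0$, taking the mean under a distribution that attains $U(\mathrm{out}_t(E))$ then proves the theorem. Equation (7) is clear for $z\in E$, so fix $z\in\mathrm{out}_t(E)\setminus E$. The plan is to evaluate the same recursion on artificial data concentrated near $z$.

*Step 1: restriction.* Identify the units having the same $(X,Y)$ as $z$ with $Q=\{0,\dots,n-1\}^{m-1}$, labeled so that $z=0$. Restrict all events and certificates to $Q$. The certificates become additive, and the pointwise inequality in Equation (3) still holds.

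A *literal* is a pair $a=(j,y)$ with $y\ne0$. Let $D_a=\{w:w_j=y\}$, and let $w^a$ be the point of $D_a$ whose other coordinates are zero. Every line has bound at most 1, so positivity gives $\sum u_{ji}\le1/p$ in Equation (4). Hence every certificate satisfies

$$\sum_a\max\{0,\varphi(w^a)-\varphi(0)\}\le\frac1p,\qquad\max_Q\varphi\le\varphi(0)+\frac1p.\tag{8}$$

*Step 2: the invariant.* Put

$$\theta=\frac{\varepsilon p}5,\quad N=\frac1{p\theta},\quad\delta=\frac\theta{N+rn+n(1+C_0)},\quad\alpha=\frac1{2r^2n^2},\quad\tau_0=\Big(\frac{1-4\theta}\delta\Big)^{1/\alpha}.$$

Since $n\le1/p$, we have $1/\delta\le(C/\varepsilon)^2$ for some $C=C(r,p)$. With this $C$, the hypothesis gives $t\ge\tau_0$.

Let $\nu$ be the mixture that gives weight $\theta-n\delta$ to the uniform distribution and the remaining weight to the point $0$. Give each line the value

$$\beta=(1-\theta)\varphi(0)+\theta\,\mathbb E\varphi.$$

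By linearity, $\beta=\lambda_0+\sum_i\lambda_i\beta_i$ at every step.

For $A\subseteq Q\setminus\{0\}$, let $\tau(A)$ be the smaller of $\tau_0$ and the least number of sets $D_a$ that cover $A$. This function is monotone and subadditive. Define

$$s(A)=\{a:w^a\in A\},\qquad A^\circ=A\setminus\bigcup_{a\in s(A)}D_a,$$

$$W(A)=\nu(A)+\delta\,|s(A)|+\delta\,\tau(A^\circ)^\alpha.$$

We claim that every line with $0\notin A$ satisfies

$$\beta\ge1-2\theta\ \text{ if }|s(A)|\ge N,\qquad\beta\ge W(A)\ \text{ if }|s(A)|<N.\tag{9}$$

In the first case, $\varphi(w^a)\ge1$ for at least $N$ literals. Equation (8) gives $\varphi(0)\ge1-\theta$, so $\beta\ge(1-\theta)^2\ge1-2\theta$.

We prove the second case by induction along the list. For a data line with $0\notin A$, the event $A$ is a possibly empty union of sets $D_a$ in one coordinate. Then $A^\circ=\emptyset$ and $W(A)=|s(A)|\theta/n=\beta$.

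Now consider a step with conclusion $F$, where $0\notin F$ and $|s(F)|<N$, and with premise events $A_i$. It suffices to construct a distribution $\pi$ on $Q$ such that

$$\pi(F)\ge W(F),\qquad\pi(A_i)\le\beta_i\ \text{ for all }i,\tag{10}$$

because Equation (3) then gives $W(F)\le\lambda_0+\sum_i\lambda_i\beta_i=\beta$.

*Step 3: construction of $\pi$.* For each premise with $0\in A_i$, apply Lemma 13 to $\varphi_i$. Regard the resulting set as a set $S_i$ of literals in one coordinate. This is possible because it cannot contain the value $0$. Let $J$ be the union of $s(F)$ and all these $S_i$. Put $G=F^\circ$, and for each premise with $0\notin A_i$ put

$$G_i=(G\cap A_i)\setminus\bigcup_{a\in s(A_i)\cap J}D_a.$$

Apply Lemma 12 with $q=rn$ to these sets $G_i$ and the sets $G\cap D_a$ for $a\in\bigcup_iS_i$, padding the list with empty sets. The resulting measure has $\eta(D_a)\le1$ for all $a\in J$, and $\eta(D_a)=0$ for $a\in s(F)$.

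Form $\eta'$ from $\eta$ by adding mass $1-\eta(D_a)$ at $w^a$ for each $a\in J$. Then

$$\eta'(D_a)=1\quad\text{for every }a\in J.\tag{11}$$

Form $\pi$ by adding $\delta\eta'$ to $\nu$ and removing the same total mass from the point $0$. This mass is at most $\delta(\tau_0^\alpha+N+rn)\le1-3\theta$. Thus $\pi$ is a distribution with $\pi(0)\ge2\theta$. Also, $\eta'(F)\ge\tau(F^\circ)^\alpha+|s(F)|$, so $\pi(F)\ge W(F)$.

*Step 4: the premises.* There are three cases.

(a) Suppose $0\notin A_i$ and $|s(A_i)|\ge N$. Then $\pi(A_i)\le1-2\theta\le\beta_i$.

(b) Suppose $0\notin A_i$ and $K=s(A_i)$ has fewer than $N$ elements. Then

$$\eta'(A_i)=\eta(A_i)+\sum_{a\in K\cap J}\big(1-\eta(D_a)\big)\le\eta(G_i)+|K\cap J|.$$

The set $G_i$ is covered by $A_i^\circ$ and the sets $D_a$ with $a\in K\setminus J$. Hence

$$\eta(G_i)\le\tau(G_i)^\alpha\le\tau(A_i^\circ)^\alpha+|K\setminus J|.$$

Together with the induction hypothesis, these give $\pi(A_i)\le W(A_i)\le\beta_i$.

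(c) Suppose $0\in A_i$. The sets $D_a$ with $a\in S_i$ are disjoint and miss $A_i$. By Equation (11),

$$\pi(A_i)=\nu(A_i)-\delta\,\eta'(Q\setminus A_i)\le\nu(A_i)-\delta|S_i|.$$

Put $e_i=\mathbb E(\varphi_i-1_{A_i})$. Using $\varphi_i(0)\ge1$, Lemma 13, and the choice of $\delta$,

$$\begin{aligned}\beta_i-\nu(A_i)&=(1-\theta)(\varphi_i(0)-1)+(\theta-n\delta)e_i+n\delta(\mathbb E\varphi_i-1)\\&\ge\big(\theta-n\delta(1+C_0)\big)e_i-\delta|S_i|\ \ge\ -\delta|S_i|.\end{aligned}$$

So $\pi(A_i)\le\beta_i$ again. This proves Equation (10), and with it Equation (9).

*Step 5: the last line.* Since $z\in\mathrm{out}_t(E)$, any $t$ coordinates vanish together at some point of $E\cap Q$. So no $t$ sets $D_a$ cover the restricted event $E$, and $\tau(E)=\tau_0$. Hence

$$W(E)\ge\delta\big(|s(E)|+\tau(E^\circ)\big)^\alpha\ge\delta\tau_0^\alpha=1-4\theta.$$

In both cases of Equation (9), the last line has $\beta\ge1-4\theta$. Equation (8) gives $\beta\le\varphi_E(0)+\theta/p$. Therefore $\varphi_E(z)\ge1-5\theta/p=1-\varepsilon$, which is Equation (7). ∎

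**Proof of Theorem 10.** The bound on $U(E)$ is Markov's inequality. For the rest, let $m\ge7$ and $t=\lfloor m/3\rfloor$. A nonempty $t$-conjunction fixes at most $t+1<m/2$ of the $Y_j$. Setting all the others to $y_1$ gives a unit in $E$, and setting them to $y_2$ gives a unit outside $E$. Thus $\mathrm{in}_t(E)=\emptyset$ and $\mathrm{out}_t(E)=\Omega$. Apply Theorem 9 with $\varepsilon=Ct^{-1/(4r^2n^2)}$. If this number is at least 1, the claimed bounds are trivial. ∎

### Calculation in the Examples

For the therapies, the candidates in Equation (2) are $\sum_jc_j=1$, $c_j+d_j=2/3$, $d_j+d_l=2/3$, and $(d_1+d_2+d_3)/2=1/2$. Theorem 6 omits only the last.

For the panel, we compute the cost of a cover stratum by stratum, as in the proof of Theorem 5. If the cover contains both outcomes of some drug, the cost in that stratum is at least 1. Otherwise, it must contain the cured outcome of more than $m/2$ drugs. If it did not, the unit cured by exactly the remaining drugs would lie in $E$ and be uncovered. The cost then exceeds $0.01\cdot m/2$, which is at least 1 for $m\ge200$. Hence $U_2(E)=1$.
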